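# The Minimax Regret of Every Power Arrival Sequence in Online Rate Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter learns its best rate from ACK/NAK feedback while its power is dictated by an energy source or an interference limit. Throughput is monotone in power, so the order in which powers arrive affects the cost of learning. We characterize this effect when the number of power levels may be polynomial in the horizon $T$. To each arrival sequence we attach a combinatorial quantity, its *ladder number*. For instances whose best rate is separated by a gap, the ladder number determines the exact minimax regret exponent of every arrival pattern. When each power is held for polylogarithmically many rounds, it determines the minimax regret up to logarithmic factors. The regret is polylogarithmic for decreasing and i.i.d. arrivals, of order $T^{1/3}$ for a random walk, and of order $\sqrt T$ for an increasing sweep. We also find the value of forecasting the arrivals. Over the patterns of exponent at most $\alpha$, the best exponent that can be guaranteed without a forecast is exactly $\min\{2\alpha,1/2\}$.**

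***Index Terms*—Dynamic rate selection, monotone contextual bandits, individual sequences, minimax regret.**

## I. Introduction

Energy harvesting radios and underlay secondary users do not choose their transmit power. They must adapt their rate to whichever power is available. Learning each power level separately is expensive when the levels are finely spaced. Monotonicity offers a remedy, since a rate that fails at one power also fails at lower powers. However, this transfer helps only if the informative powers arrive first.

Qureshi and Tekin [1] modeled this problem as a contextual bandit, building on work on rate selection [2]–[4]. Their experiments show that decreasing powers are favorable, increasing powers are unfavorable, and random powers lie in between. Their regret bound reflects the arrivals through coefficients defined by the algorithm's own random trajectory. It has an additive term at least quadratic in the number $P$ of powers, and it comes with no lower bound. This leaves open how hard a given arrival sequence is, and which property of the sequence makes it so.

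Other work treats particular arrivals or the worst case. Chatterjee and Sen [5] obtain gap-free minimax rates for two monotone arms with i.i.d. contexts. Decreasing and increasing arrivals give restless rotting [6] and rising [7] bandits. The eluder dimension [8] and the effective width of apple tasting [9], [10] describe the worst sequence for a function class. Contextual zooming [11] adapts to the arrivals through a known metric, which is absent here. Han, Zhou and Weissman [12] separate i.i.d. from worst-case contexts under a different, monotone feedback structure. To our knowledge, no earlier result gives matching bounds for each individual sequence in the present model.

Our contributions are the following.

- We define the ladder number and prove that it characterizes the minimax regret of each sequence (Theorem 1 and Corollary 1).
- We give a causal algorithm whose regret exponent is, on every pattern, at most twice the optimal one plus an arbitrarily small constant. The factor two cannot be improved (Theorems 2 and 3).
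- We derive the regret of the standard arrival models up to logarithmic factors and attain it causally (Section V).

Several ingredients have precedents. The lower bound for a single ladder with disjoint rungs is the argument of [9], [13], and random probing goes back to [9]. Confidence bands built from window averages are classical [14]. A quadratic gap between known and unknown sequences also occurs for worst-case mistake bounds with full information [15]. The new ingredients are the recursion defining the ladder number and an algorithm that follows this recursion with noisy feedback and many arms.

## II. Problem Formulation

The powers are identified with $[P]=\{1,\dots,P\}$, and all intervals of powers are integer intervals. The rates are $0<r_1<\dots<r_K$, with $K\ge2$. An arrival sequence $\mathbf p=(p(1),\dots,p(T))$ is fixed in advance.

In round $t$ the learner observes $p(t)$ and selects $r(t)$. It receives reward $r(t)/r_K$ with probability $\psi(p(t),r(t))$, and zero otherwise. The unknown throughput $\mu(p,r)=(r/r_K)\psi(p,r)$ is nondecreasing in $p$. With $\mu^*(p)=\max_r\mu(p,r)$, the regret is
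$$R(T)=\sum_{t=1}^T\big(\mu^*(p(t))-\mu(p(t),r(t))\big).$$
A round is a *$\Delta$-error* if its summand is at least $\Delta$. Let $M_\Delta$ be the number of $\Delta$-errors.

Throughout, $0<\Delta\le\Delta_0:=\min\{r_1,r_2-r_1\}/(4r_K)$. Let $\mathcal F_\Delta$ consist of the monotone instances that are unimodal in the rate and whose best rate exceeds all others in throughput by at least $\Delta$ at every power. For example, the instance in [1, Table II] has a gap above $0.05$ at all 18 powers. On $\mathcal F_\Delta$ we have $\Delta M_\Delta\le R(T)\le M_\Delta$. The *minimax regret of the sequence* is
$$R^*_\Delta(\mathbf p)=\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal F_\Delta}\mathbb E[R(T)].$$
The infimum includes algorithms designed for $\mathbf p$. A *causal* algorithm knows $T$, $P$, $\Delta$ and the rates, but not the future powers.

In asymptotic statements, the rates and $\Delta$ are fixed and $P\le T^{O(1)}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. An *arrival pattern* specifies one sequence for each $T$. Its *regret exponent* is
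$$\rho=\sup_{0<\Delta\le\Delta_0}\ \limsup_{T\to\infty}\frac{\log R^*_\Delta(\mathbf p)}{\log T}.$$

For an interval $I$ and times $0\le s\le t\le T$, put
$$A(I;s,t)=\{u:\ s<u\le t,\ p(u)\in I\}.$$

**Definition 1.** Fix integers $m\ge1$ and $k\ge0$. A *ladder on $(I,s)$* is a list of $m$ pairs $([a_i,b],t_i)$, called *rungs*, with a common top $b$ and with $[a_i,b]\subseteq I$ and $s\le t_i\le T$. Each set $A_i=A([a_i,b];s,t_i)$ must share at most $k$ rounds with $\bigcup_{j\ne i}A_j$. Rungs may be repeated.

- $(I,s)$ is *$0$-critical* if $|A(I;0,s)|\ge m$.
- $(I,s)$ is *$d$-critical*, for $d\ge1$, if it has a ladder whose rungs are all $(d-1)$-critical.

For $D\ge1$, the *ladder number* $W_{k,D}=W_{k,D}(\mathbf p)$ is the largest $m$ for which $([P],0)$ is $D$-critical.

Informally, $(I,s)$ is critical when a learner that has not explored $I$ by time $s$ risks about $m$ errors. Either $m$ opportunities have already passed, or $m$ further critical pairs must be explored separately. The slack $k$ accounts for noise, since a few shared samples cannot settle two rungs at once.

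The causal bounds use a simpler statistic. Round $t$ is an *$h$-record under $b$* if $p(t)\le b$ and $|A([p(t),b];0,t-1)|<h$. Let $\Lambda_h$ be the maximum over $b$ of the number of such rounds.

## III. The Learning Algorithm

Ladder Rate Selection (LRS) takes as input $\Delta$, a depth $1\le D\le T$, and an integer $v\ge1$ that controls the frequency of exploration. Put $\delta=\Delta/4$. A *level* is a multiple of $\delta$ in $(0,1]$. A *tester* is a pair $(r,y)$ of a rate and a level. Let $N\le K/\delta$ be the number of testers, and set
$$n=\lceil2\delta^{-2}\log(2KPT)\rceil,\qquad \ell=4Nn,\qquad \kappa=2\ell,\qquad B=\lceil P^{1/D}\rceil .$$
Thus $\kappa=O(K\Delta^{-3}\log(KPT))$. Below, "time $t$" means the end of round $t$.

*Confidence bounds.* A window $(r,[a,b])$ is *complete* once $r$ has been selected $n$ times at powers in $[a,b]$. Its estimate is the mean of the first $n$ such rewards. Using the windows of $r$ that are complete at time $t$, define:

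- $U_t(p,r)$ as the minimum of $1$ and of all values (estimate $+\,\delta$) with $a\ge p$;
- $L_t(p,r)$ as the maximum of $0$ and of all values (estimate $-\,\delta$) with $b\le p$.

Write $L_t(p)=\max_rL_t(p,r)$. Both bounds are nondecreasing in $p$ and tighten with $t$. Moreover,
$$(r,[a,b])\text{ is complete at time }t\ \Longrightarrow\ U_t(a,r)\le L_t(b,r)+2\delta. \tag{1}$$
The *cell* of tester $(r,y)$ is the shrinking interval
$$C_t=\{p:\ U_t(p,r)>y+2\delta,\ L_t(p)<y\}.$$
By (1),
$$\text{by time $t$, rate $r$ has been selected fewer than $n$ times at powers in }C_t. \tag{2}$$

*Phases.* Each tester runs its own phases, numbered $D,D-1,\dots,1$. When phase $d$ starts, at time $s$, the tester partitions $C_s$ into intervals of at most $B^{d-1}$ powers, called *pieces*. It gives each piece $J$ a *schedule* $H_J\subseteq A(J;s,T)$.

A piece $J$ is *trusted* at time $t$ if $L_t(\max J)\ge y$. The phase ends as soon as the cell is empty or lies inside one trusted piece. In the first case the tester retires. Otherwise phase $d-1$ starts immediately. The top of a trusted piece is outside the cell, so phase 1 can end only by retirement. At the start of phase $d$ the cell has at most $B^d$ powers.

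*Selection.* Suppose $p(t)\in C_{t-1}$, and let $J$ be the piece containing $p(t)$. The tester *claims* round $t$ if $J$ is trusted at time $t-1$. It *requests* round $t$ if $J$ is not yet trusted and $t\in H_J$. Each round receives an independent label, equal to each tester with probability $1/(2Nv)$ and to $0$ otherwise.

**Algorithm 1** LRS

> Start phase $D$ of every tester whose cell is nonempty.
> For $t=1,\dots,T$:
> 1. Observe $p(t)$ and draw the label.
> 2. If the label is a tester that requests $t$, select its rate. The round is a *probe*.
> 3. Otherwise, if some tester claims $t$, select the rate of a claiming tester of highest level. The round *serves* that tester.
> 4. Otherwise, select a maximizer of $L_{t-1}(p(t),\cdot)$.
> 5. Observe the reward and update the bounds, cells and phases.

Two versions differ in their pieces and schedules.

*Causal LRS* uses at most $B$ pieces and schedules every arrival, so $H_J=A(J;s,T)$. This requires no knowledge of future powers. For its analysis, set $m=\ell v$.

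*Forecast LRS* knows $\mathbf p$. It sets $v=1$ and $m=\max\{W_{\kappa,D}+1,\ell\}$, and evaluates criticality with parameters $(m,\kappa)$. In phase $d$ it uses the fewest pieces such that each piece $J$ is a singleton or has $(J,s)$ not $d$-critical. A singleton schedules its next $\ell$ arrivals, or all of them if fewer remain. Every other piece uses the schedule from Lemma 2 below.

## IV. Regret Analysis

### A. Preliminaries

**Lemma 1.** *Suppose $(I,s)$ is $d$-critical. Then:*

*(a) $(I',s')$ is $d$-critical whenever $I'\supseteq I$ and $s'\ge s$.*

*(b) $(I,s')$ is $d$-critical whenever $s'\le s$ and $A(I;s',s)=\emptyset$.*

*(c) $(I,s)$ is $(d+1)$-critical, and it remains $d$-critical if $m$ decreases or $k$ increases.*

*Proof.* Parts (a) and (b) are clear for $d=0$. For (a), use induction and replace each $t_i$ by $\max\{t_i,s'\}$, which only shrinks the sets $A_i$. For (b), the same ladder works. For the first claim in (c), repeat the rung $(I,s)$ a total of $m$ times. The second follows by induction, discarding rungs if necessary. ∎

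Hence $W_{k,D}$ is nondecreasing in $k$ and $D$, and $1\le W_{k,D}\le T$. Repeating the rung $([P],\min\{k,T\})$ shows that $W_{k,D}\ge\min\{k,T\}$.

**Lemma 2.** *Let $k=2\ell$ and $d\ge1$. Suppose $(J,s)$ is not $d$-critical, and put $\beta=\max J$. There is a set $H\subseteq A(J;s,T)$ with $|H|\le\ell m$ such that*
$$|H\cap A([a,\beta];s,t)|\ge\ell$$
*for every $(d-1)$-critical pair $([a,\beta],t)$ with $a\in J$ and $t\ge s$.*

*Proof.* Each of these sets $A([a,\beta];s,t)$ has more than $k$ elements, since otherwise repeating its pair gives a ladder. It suffices to treat the inclusion-minimal sets. They are pairwise incomparable, so they can be ordered with both $a$ and $t$ strictly increasing. In this order, the sets containing a given round are consecutive.

Scan the sets in order. Open a new group whenever a set shares fewer than $\ell$ rounds with the first set of the current group. The first and last sets of a group share at least $\ell$ rounds, and these rounds belong to every set of the group. Put $\ell$ of them in $H$.

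Now consider the first sets of the groups. Each shares fewer than $\ell$ rounds with the preceding one, and fewer than $\ell$ with the following one. By consecutiveness, it shares at most $k$ rounds with all the others together. Any $m$ of them would form a ladder, so there are fewer than $m$ groups. ∎

The same ordering shows that a rung's shared rounds are determined by its two neighbors. Criticality can therefore be decided by a longest-path computation on pairs of consecutive rungs. So $W_{k,D}$ is computable in time polynomial in $P$, $T$ and $D$.

**Lemma 3.** $\Lambda_h\le4hW_{2h,1}^2$.

*Proof.* Fix $b$ attaining $\Lambda_h$. No $h+1$ of its $h$-records have nonincreasing powers. By the Erdős–Szekeres theorem, at least $\Lambda_h/h$ of them have strictly increasing powers.

Put $m=\lfloor\sqrt{\Lambda_h/h}\rfloor$. The claim is trivial if $m=0$. Otherwise split the first $m^2$ of these records into $m$ consecutive groups of size $m$. Let $a_i$ be the first power and $t_i$ the last round of group $i$. Each $([a_i,b],t_i)$ is $0$-critical. The intersection $A_i\cap A_{i+1}=A([a_{i+1},b];0,t_i)$ has fewer than $h$ elements, because group $i+1$ begins with an $h$-record. By consecutiveness, each rung shares at most $2h$ rounds. Thus $W_{2h,1}\ge m$, and $\Lambda_h<h(m+1)^2\le4hW_{2h,1}^2$. ∎

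**Lemma 4.** *If every maximal run of constant power is longer than $kD$, then $W_{k,D}\le W_{0,D}+kD$.*

*Proof.* For a run $(e,e']$ and a time $e\le s<e'$, define $\varphi_d(s)=e$ if $s-e\le k(D-d)$, and $\varphi_d(s)=e'$ otherwise. Put $\varphi_d(T)=T$.

Let $m>kD$. We show by induction on $d\le D$ that if $(I,s)$ is $d$-critical for $(m,k)$, then $(I,\varphi_d(s))$ is $d$-critical for $(m-kD,0)$. Since $\varphi_D(0)=0$, this proves the lemma.

For $d=0$, rounding loses at most $kD$ rounds. For $d\ge1$, replace each rung time by $\max\{\varphi_{d-1}(t_i),\varphi_d(s)\}$. The new rungs are $(d-1)$-critical by induction and Lemma 1(a), and their sets are unions of runs. If a run $(e,e']$ belonged to new sets $i\ne j$, then
$$s\le e+k(D-d)\qquad\text{and}\qquad t_i,t_j>e+k(D-d+1).$$
The original sets would then share $k+1$ rounds of that run, which is impossible. So the new sets are disjoint, and we keep $m-kD$ of them. ∎

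### B. Main Results

**Theorem 1.** *For every sequence $\mathbf p$, every $k\ge0$ and every $1\le D\le T$,*
$$\frac{\Delta\,e^{-4\Delta kD\,r_K/r_2}}{D+2}\,W_{k,D}\ \le\ R^*_\Delta(\mathbf p)\ \le\ \kappa^2D(B+2\kappa D)\,W_{\kappa,D}.$$
*The right side bounds $\mathbb E[M_\Delta]$ for forecast LRS on every monotone instance, with no gap or unimodality assumption.*

**Corollary 1.** *(a) Every arrival pattern satisfies*
$$\rho=\sup_{c>0,\ D\ge1}\ \limsup_{T\to\infty}\frac{\log W_{\lceil c\log T\rceil,D}}{\log T}.$$
*(b) Let $D=\lceil\log_2T\rceil$. If every maximal run of constant power is longer than $\kappa D=O(\log^2T)$, then $R^*_\Delta(\mathbf p)=\tilde\Theta(W_{0,D})$.*

*Proof.* For (a), fix $c$ and $D$ and let $\Delta\to0$ in the lower bound. Conversely, fix $\Delta$, note that $\kappa=O(\log T)$, and let $D\to\infty$ in the upper bound. For (b), take $k=0$ in the lower bound. In the upper bound, use $B=O(1)$ and Lemma 4. ∎

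**Theorem 2.** *On every sequence and every monotone instance, causal LRS satisfies*
$$\mathbb E[M_\Delta]\le DB\Big(\kappa^2v+\frac{\Lambda_h}{v}\Big),\qquad h=2\kappa D^2v.$$
*With $v=1$ and fixed $D$, this is at most $P^{1/D}T^{2\rho+o(1)}$ on every pattern. With $v=\lceil\sqrt T\rceil$ and $D=\lceil\log_2T\rceil$, it is $\tilde O(\sqrt T)$ on every sequence.*

**Theorem 3.** *Let $0<\alpha\le1/4$. For every causal algorithm there is a pattern with $P\le T$ and $\rho\le\alpha$ on which its worst-case expected regret over $\mathcal F_\Delta$ is $\Omega(\Delta T^{2\alpha})$.*

By Theorems 2 and 3, the infimum of the exponents that causal algorithms guarantee over all patterns with $\rho\le\alpha$ is $\min\{2\alpha,1/2\}$, for every $\alpha\ge0$.

*Remark.* If $\psi$ is nonincreasing in the rate, the upper bounds can be made independent of $K$. Keep only the lowest rate in each interval of normalized rates of length $\Delta/2$. This loses at most $\Delta/2$ in throughput. Then run LRS on these $O(1/\Delta)$ rates with parameter $\Delta/2$.

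### C. Proof of the Lower Bound in Theorem 1

Put $c=r_1/(2r_K)$. For $\theta\in[P+1]$, define instance $\theta$ by
$$\mu(p,r_1)=c,\qquad \mu(p,r_2)=\begin{cases}c+\Delta,&p\ge\theta,\\ c-\Delta,&p<\theta,\end{cases}\qquad \mu(p,r_i)=c/i\quad(i\ge3).$$
Since $\Delta\le\Delta_0$, these instances lie in $\mathcal F_\Delta$. Their success probabilities are also nonincreasing in the rate. Fix an algorithm, and let $\eta=\max_\theta\mathbb E_\theta[M_\Delta]$.

Couple all instances using the same internal randomness and the same independent uniform variables $\xi_t$, with an ACK exactly when $\xi_t\le\psi(p(t),r(t))$. Call round $t$ *sensitive* if $\xi_t$ lies between the two possible success probabilities of $r_2$. This has probability $q=2\Delta r_K/r_2\le1/2$.

For $I=[a,b]$, the runs with $\theta\in[a,b+1]$ coincide until $r_2$ is selected in a sensitive round with power in $I$. Let $\mathcal E(I,s)$ be the event that this has not happened by time $s$. It is the same event in all these runs. We claim that every $d$-critical pair satisfies
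$$\mathbb P(\mathcal E(I,s))\le(d+2)(1-q)^{-kd}\,\eta/m. \tag{3}$$

For $d=0$, compare the runs $\theta=a$ and $\theta=b+1$. On $\mathcal E(I,s)$ they make the same selections up to time $s$. Each round of $A(I;0,s)$ is therefore an error in at least one of them. Hence $m\,\mathbb P(\mathcal E(I,s))\le2\eta$.

For $d\ge1$, take a ladder of $(d-1)$-critical rungs with top $b'$, and work in the run $\theta=b'+1$. Split each $A_i$ into its shared rounds and its private rounds. The private sets are disjoint, and selecting $r_2$ in any of them is an error. So for some $i$, the probability of selecting $r_2$ in a private round of $A_i$ is at most $\eta/m$.

With probability at least $(1-q)^k$, no shared round of $A_i$ is sensitive. This event is independent of $\mathcal E(I,s)$, because those rounds come after $s$. If both events occur and $r_2$ is not selected in a private round, then $\mathcal E([a_i,b'],t_i)$ occurs. Thus
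$$(1-q)^k\,\mathbb P(\mathcal E(I,s))\le\eta/m+\mathbb P\big(\mathcal E([a_i,b'],t_i)\big),$$
and (3) follows by induction.

Apply (3) to the sure event $\mathcal E([P],0)$ with $m=W_{k,D}$. Since $1-q\ge e^{-2q}$ and the worst-case regret is at least $\Delta\eta$, the bound follows. ∎

### D. Proof of the Upper Bound in Theorem 1

The argument through Lemma 8 applies to both versions of LRS. For a piece $J$ created at time $s$, with top $\beta$, and for every $a\in J$,
$$|A([a,\beta];s,t)|\ge m\ \Longrightarrow\ |H_J\cap A([a,\beta];s,t)|\ge\ell v. \tag{4}$$
This is immediate for causal LRS and for singletons. For other pieces, the pair $([a,\beta],t)$ is $0$-critical, so Lemmas 1(c) and 2 apply.

Let $\mathcal G$ be the event that the following hold.

- **(G1)** $L_t(p,r)\le\mu(p,r)\le U_t(p,r)$ for all $t,p,r$.
- **(G2)** For every tester, phase, piece $J$ and $a\in J$, at least $n$ of the first $\ell v$ rounds of $H_J$ with power at least $a$ carry that tester's label, provided there are $\ell v$ such rounds.
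- **(G3)** Every set $A(I;s,t)$ with at least $\kappa D$ rounds contains more than $NDn$ rounds with label $0$.

By the Azuma–Hoeffding inequality, a window's estimate is more than $\delta$ from the average of the corresponding true means with probability at most $2e^{-2n\delta^2}$. Monotonicity and a union bound over $KP^2$ windows then give (G1).

For (G2), condition on the start of the phase. The count is binomial with mean $2n$, and there are at most $NDP$ cases. For (G3), the count among the first $\kappa D$ rounds is binomial with mean at least $4NDn$, and there are at most $P^2T$ cases. By Chernoff's bound, each case of either kind fails with probability at most $e^{-n/4}\le\delta(2KPT)^{-4}$. Summing gives $\mathbb P(\mathcal G^c)\le1/T$.

**Lemma 5.** *Fix a tester $(r,y)$, one of its phases, and a time $t$. At most $n$ rounds $u\le t$ of that phase serve the tester and satisfy $L_t(p(u),r)\le y$.*

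*Proof.* Let $u$ be the $n$th such round. Let $a$ and $b$ be the lowest and highest powers among the first $n$. By (1),
$$U_u(a,r)\le L_u(b,r)+2\delta\le L_t(b,r)+2\delta\le y+2\delta.$$
So $C_u$ lies above $a$. The piece containing $a$ is trusted, so $C_u$ lies below its top. Hence the phase ends at time $u$. ∎

Call round $t$ a *miss* of tester $(r,y)$ if $p(t)\in C_{t-1}$, its piece is not trusted at time $t-1$, and $\mu(p(t),r)>y+2\delta$.

**Lemma 6.** *On $\mathcal G$, each piece has at most $m$ misses.*

*Proof.* Let $t$ be the $m$th miss in a piece $J$ with top $\beta$, created at time $s$. Let $a$ be the lowest power among the first $m$ misses. Suppose $J$ is still not trusted at time $t$. Then (G1) gives $[a,\beta]\subseteq C_t$, so every round of $H_J\cap A([a,\beta];s,t)$ was requested. By (4) and (G2), at least $n$ of them were probes of this tester, contradicting (2). So $J$ is trusted at time $t$ and has no later miss. ∎

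**Lemma 7.** *On $\mathcal G$, if every phase has at most $Q$ pieces, then*
$$M_\Delta\le\#\{\text{probes}\}+ND(n+Qm). \tag{5}$$

*Proof.* Consider a $\Delta$-error $t$ that is neither a probe nor a miss of any tester. Write $p=p(t)$, and let $r^*$ be optimal at $p$. Since $\mu^*(p)\ge4\delta$, there is a largest level $y^*$ with $y^*+2\delta<\mu^*(p)$. It satisfies $y^*\ge\mu^*(p)-3\delta$, so $\mu(p,r(t))<y^*$.

If $L_{t-1}(p)<y^*$, then (G1) places $p$ in the cell of $(r^*,y^*)$. The round is not a miss, so this tester claims it. Hence a tester of level at least $y^*$ is served.

If $L_{t-1}(p)\ge y^*$, step 4 would select a rate with throughput at least $y^*$. So some tester is served instead, and its level exceeds $L_{t-1}(p)\ge y^*$.

In both cases the round serves a tester $(r,y)$ with $L_T(p,r)\le\mu(p,r)<y$. Lemma 5 allows at most $NDn$ such rounds, and Lemma 6 allows at most $NDQm$ misses. ∎

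The next lemma controls what one phase passes to the next.

**Lemma 8.** *Suppose a phase starts at $s$ and ends at $\tau$ with a nonempty cell $C_\tau$ inside the trusted piece $J$. Put $a=\min C_\tau$ and $\beta=\max J$. Let $\sigma\in(s,\tau]$ be the first time at which $J$ is trusted. On $\mathcal G$,*
$$|H_J\cap A([a,\beta];s,\sigma-1)|<\ell v,\qquad |A(C_\tau;\sigma-1,\tau)|\le\kappa D. \tag{6}$$

*Proof.* Let the tester be $(r,y)$. We have $U_{\sigma-1}(a,r)\ge U_\tau(a,r)>y+2\delta$ and $L_{\sigma-1}(\beta)<y$. Hence $[a,\beta]\subseteq C_{\sigma-1}$, and all rounds in the first set were requested. The first inequality follows from (G2) and (2).

The tester claims every round $u\in A(C_\tau;\sigma,\tau)$. If $u$ has label $0$, it serves some tester $(r',y')$ with $y'\ge y>L_\tau(p(u),r')$. By Lemma 5 there are at most $NDn$ such rounds. So (G3) gives $|A(C_\tau;\sigma,\tau)|<\kappa D$. Adding round $\sigma$ proves the second inequality. ∎

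Now consider forecast LRS on $\mathcal G$. We show that every phase has at most $Q=B+2\kappa D$ pieces.

The pair $([P],0)$ is not $D$-critical, since $m>W_{\kappa,D}$. By Lemma 1(a), no subinterval is $D$-critical at time $0$. So $B$ pieces suffice in phase $D$.

Suppose phase $d\ge2$ ends as in Lemma 8. The piece $J$ is not a singleton, because $a<\beta$. By Lemma 2 and the first inequality in (6), the pair $([a,\beta],\sigma-1)$ is not $(d-1)$-critical.

Split $C_\tau$ into at most $B$ intervals of at most $B^{d-2}$ powers. Then cut out, as singletons, the powers that arrive during $(\sigma-1,\tau]$. By the second inequality in (6), this produces at most $Q$ pieces. Each piece $I$ that was not cut out has $A(I;\sigma-1,\tau)=\emptyset$. If $(I,\tau)$ were $(d-1)$-critical, Lemma 1(b) and (a) would make $([a,\beta],\sigma-1)$ so as well. Hence this partition is admissible for phase $d-1$.

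If $T<\kappa$, then $W_{\kappa,D}=T$ and the theorem is trivial. Otherwise $m\le2W_{\kappa,D}$. Each schedule has at most $\ell m$ rounds, so (5) gives
$$M_\Delta\le ND\big(n+Q(\ell+1)m\big)\le ND\,Q\kappa m\le\tfrac14\kappa^2DQ\,W_{\kappa,D},$$
where we used $N\le\kappa/8$. The event $\mathcal G^c$ adds at most $1$ to the expectation. ∎

### E. Proof of Theorem 2

Work on $\mathcal G$, and consider a phase starting at time $s$. Cells are nested, and causal LRS schedules every arrival. Applying (6) to each earlier phase gives
$$|A(C_s;0,s)|\le(D-1)(\ell v+\kappa D).$$

Suppose round $t$ is requested in a piece with top $\beta$. Then $[p(t),\beta]\subseteq C_{t-1}$, so every round of $A([p(t),\beta];s,t-1)$ was also requested. By (G2) and (2), there are fewer than $\ell v$ of them. Consequently
$$|A([p(t),\beta];0,t-1)|<D(\ell v+\kappa D)\le h,$$
and $t$ is an $h$-record under $\beta$.

The testers therefore make at most $NDB\Lambda_h$ requests on $\mathcal G$, and at most $NT$ otherwise. A request is determined before its round's label is drawn, and it becomes a probe with probability $1/(2Nv)$. So the expected number of probes is at most $(DB\Lambda_h+1)/(2v)$. Using (5) with $Q=B$ and $m=\ell v$,
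$$\mathbb E[M_\Delta]\le\frac{DB\Lambda_h+1}{2v}+ND(n+B\ell v)+1\le DB\Big(\kappa^2v+\frac{\Lambda_h}v\Big).$$

For $v=1$ and fixed $D$, we have $h=O(\log T)$. Lemma 3 and Corollary 1(a) then give $\Lambda_h\le T^{2\rho+o(1)}$. The last assertion follows from $\Lambda_h\le T$. ∎

### F. Proof of Theorem 3

Let $T$ be large, and put $m=\lfloor T^\alpha/2\rfloor$ and $F=\lceil\log^2T\rceil$. The powers are the triples in $[m]\times[m]\times[m+1]$, ordered lexicographically. Each $z\in[m]^m$ defines a sequence of $m$ stages. Stage $i$ presents:

1. the *scouts* $(i,1,m+1),\dots,(i,z_i,m+1)$, for $F$ rounds each, the last being the *peak*;
2. the *blocks* $(i,z_i,1),\dots,(i,z_i,m)$, for $m^2$ rounds each.

The stages take at most $m^2F+m^4\le T$ rounds. The last power is repeated until the horizon.

*Every such sequence is easy with a forecast.* Fix any gap $\Delta'$ and put $\epsilon=\Delta'/8$. For large $T$, $F$ rounds at one power estimate all throughputs within $\epsilon$, except with probability $T^{-2}$. Such estimates identify the optimal rate.

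Make these estimates at every peak. At the other scouts of stage $i\ge2$, use the optimal rate of peak $i-1$, and in stage 1 use any rate. If the estimate of $\mu^*$ rises by at most $3\epsilon$ from peak $i-1$ to peak $i$, keep that rate for the blocks. Otherwise, and in stage 1, estimate at the start of each block and then commit.

All powers of stage $i\ge2$ lie between the two peaks. If the estimated rise is at most $3\epsilon$, the true rise is at most $5\epsilon<\Delta'$. By monotonicity, the old rate is then optimal throughout the stage. Otherwise the true rise exceeds $\epsilon$, which happens at most $1/\epsilon$ times. The expected regret is thus $O(mF/\Delta')$. So every pattern made of these sequences has $\rho\le\alpha$.

*Some such sequence is hard without a forecast.* Use the coupled instances of Section IV-C. Let $\eta$ be the maximum of $\mathbb E[M_\Delta]$ over $z$ and $\theta$. Draw $z$ uniformly, and consider the run $\theta=P+1$, in which selecting $r_2$ is always an error.

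Let $x_{ij}$ be the probability that $r_2$ is selected at scout $j$ of stage $i$, given $z_i\ge j$. By causality, conditioning on $z_i=j$ gives the same probability. Since $\mathbb P(z_i\ge j)\ge1/4$ for $j\le3m/4+1$,
$$\sum_i\ \sum_{j\le3m/4+1}x_{ij}\le4\eta.$$

Choose a stage $i$ and a block index $l$ uniformly and independently. Rate $r_2$ is selected at the peak of stage $i$ with probability $m^{-2}\sum_{i,j}x_{ij}\le1/4+4\eta/m^2$. It is selected in the chosen block with probability at most $\eta/m^2$.

Suppose neither happens, and consider $\theta=(i,z_i,l)$. Until that block ends, the only powers at least $\theta$ that arrive are the peak and the block itself. The run with threshold $\theta$ therefore makes the same selections, and it errs throughout the block. Hence
$$\eta\ge m^2\big(3/4-5\eta/m^2\big),$$
so $\eta\ge m^2/8$. For each $T$, choose a $z$ attaining $\eta$. ∎

## V. Illustrative Results

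We evaluate the bounds analytically for the three arrival types of [1] and for a random walk. Every upper bound in Table I is attained by causal LRS with $D=\lceil\log_2T\rceil$. For random arrivals, the statements hold with probability tending to one over the sequence.

**TABLE I. Minimax regret of arrival models**

| Arrivals | $R^*_\Delta(\mathbf p)$ | Choice of $v$ |
|---|---|---|
| Nonincreasing | $\tilde\Theta(1)$ | $1$ |
| Increasing, $P$ equal blocks | $\tilde\Theta(\min\{P,\sqrt T\})$ | $1$ or $\lceil\sqrt T\rceil$ |
| I.i.d., any distribution | $\tilde\Theta(1)$ | $1$ |
| Simple random walk | $\tilde\Theta(T^{1/3})$ | $\lceil T^{1/3}\rceil$ |

### A. Monotone Arrivals

For nonincreasing powers, $\Lambda_h\le h$. For increasing powers, the upper bound follows from $\Lambda_h\le\min\{hP,T\}$.

For the matching lower bound, put $m=\lfloor\min\{P,\sqrt T\}/2\rfloor$, which we may assume is positive. Form $m$ consecutive groups of $\lfloor P/m\rfloor$ blocks. Each group has at least $T/(2m)\ge m$ rounds. If group $i$ has lowest power $a_i$ and ends at $t_i$, the rungs $([a_i,P],t_i)$ have disjoint sets. So $W_{0,1}\ge m$.

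### B. Probabilistic Arrivals

Fix $b$ and condition on which rounds have power at most $b$. Break ties among their powers with independent uniform variables. Their relative ranks are then independent and uniform. The $j$th of these rounds is an $h$-record only if it ranks among the top $h$ so far, which has probability $\min\{1,h/j\}$. Chernoff's bound and a union bound over $b$ give $\Lambda_h=O(h\log T)$.

### C. Random Walk Arrivals

Let $p(t)$ be a simple symmetric random walk started at the center of $[2T+1]$. For the analysis, extend the walk indefinitely on $\mathbb Z$.

For the upper bound, $h=\tilde\Theta(T^{1/3})$. Cut the powers into strips of width $g=\lceil\sqrt h\rceil$. With probability tending to one, the walk meets $\tilde O(\sqrt T/g)$ strips by time $T$.

Observed only on two adjacent strips, the walk is a reflecting walk with uniform stationary distribution and mixing time $O(g^2)$ [16]. From any state, it therefore makes $h$ visits to the upper strip within $O(h)$ observed steps, with probability bounded below. Repeating this $O(\log T)$ times and taking a union bound, every strip has $O(h\log T)$ visits before the $h$th visit to the strip above it.

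An $h$-record under $b$ is either such a visit or lies within $2g$ powers of $b$. Each power contributes at most $h$ records. Thus
$$\Lambda_h=\tilde O(\sqrt{Th}+h^{3/2})=\tilde O(T^{2/3}),$$
and Theorem 2 gives $\tilde O(T^{1/3})$.

For the lower bound, put $g=\lceil T^{1/6}\rceil$ and measure heights from the start. Let $\tau_i$ be the hitting time of height $ig$. The sets of rounds before $\tau_{i+1}$ with height at least $ig$ are disjoint, and their sizes are i.i.d. By reflection and Kolmogorov's inequality, each size is at least $g^2/2$ with probability at least $1/2$.

With probability tending to one, the walk reaches height $\sqrt T/\log T$ by time $T$, and at least a third of the corresponding sets are this large. They form a ladder with top $P$. So $W_{0,1}=\Omega(T^{1/3}/\log T)$, and Theorem 1 applies.

### D. Arrivals That Require the Recursion

Depth one does not suffice in Corollary 1. Put $u=\lfloor T^{1/9}/2\rfloor$ and $F=\lceil\log^2T\rceil$. First present $u^4$ increasing peaks, for $F$ rounds each. Place $u^2$ further powers just below each peak. Present all these further powers in increasing order, in blocks of $u^3$ rounds, and repeat the last until the horizon.

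Split the peaks into $u^3$ consecutive groups of $u$. When a group's last peak ends, the $u^3$ blocks belonging to that group are still to come. They form a ladder whose top is that peak. The groups themselves form a ladder with top $P$. Hence $W_{0,2}\ge u^3$ and $\rho\ge1/3$.

In contrast, let $k<F$ and consider a ladder on $([P],0)$ with $m>k$ rungs, all $0$-critical, and top $b$. At most $u^4F/(m-k)$ rungs end during the peaks, since each has at least $m-k$ private rounds. At most one later rung contains the highest peak not exceeding $b$. The remaining rungs have distinct lower ends among at most $u^2$ powers. So $m\le u^4F/(m-k)+1+u^2$, which gives $W_{k,1}=\tilde O(T^{2/9})$.

## VI. Conclusion

The ladder number identifies the feature of a power sequence that makes rate learning expensive. It gives the regret exponent of every arrival pattern and, for slowly varying power, the minimax regret up to logarithmic factors. Without a forecast, the exponent can double, and no larger loss is necessary.

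We have not optimized the polynomial dependence on $1/\Delta$ and $K$. Also, $\rho$ takes the worst case over fixed gaps. The exact exponent at one prescribed gap, for arbitrary rapidly varying sequences, remains open.
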